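\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bor}{\beta_{\mathrm{or}}}
\newcommand{\bbt}{\beta_{\mathrm{BT}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\title{Turing meets Wilkinson: Computing the Pseudoinverse of a Nearby Matrix}
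\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No Turing machine approximates the pseudoinverse of every matrix with a finite error bound. Numerical analysis usually responds to such sensitivity by asking only for the exact solution of a nearby problem. We analyze what this relaxation achieves if the output has to be a function of the input matrix, or one of a few such functions, called branches. For real or complex $m\times n$ matrices of spectral norm at most one, we prove that every backward error below one requires $\min\{m,n\}+1$ continuous branches, however the inputs are assigned to them. This many branches already yield the exact pseudoinverse, whereas backward error one is attained by the constant output zero. However, if only computable inputs have to be handled, a single Borel-Turing computable function achieves any prescribed backward error in $(0,1)$, unless the matrices are real and square, in which case exactly two are needed. For small backward errors, we also determine the number of branches for the condition number and the least squares problem.
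\end{abstract}

\section{Introduction}

Least squares solutions, orthogonal projections, and condition numbers are all expressed through the Moore-Penrose pseudoinverse \cite{Penrose}, so its reliable computation is a basic task of linear algebra. The difficulty is that the pseudoinverse is discontinuous wherever the rank changes. Boche, Fono, and Kutyniok \cite{BFK} showed that, as a consequence, no computable function stays within a finite distance of it, even on a ball of complex matrices. Their result concerns the \emph{forward error}, i.e., the distance between the output and the true solution. Since the work of Wilkinson \cite{Wilkinson}, algorithms for sensitive problems have commonly been judged by their \emph{backward error}: the output should be the exact solution for slightly perturbed data \cite{Higham}. For instance, the truncated singular value decomposition (SVD) returns the pseudoinverse of a nearby matrix. It does so by distinguishing cases, one for each value of the numerical rank, and its output jumps between the cases. Tikhonov regularization makes no case distinction, but the matrix it returns is in general not the pseudoinverse of a nearby matrix.

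The number of unavoidable cases has been studied as \emph{topological complexity} by Smale \cite{Smale} and as \emph{discrete advice} by Ziegler \cite{Ziegler}. Knowledge of the rank makes linear systems effectively solvable \cite{ZB}, and the rank of an $m\times n$ matrix requires $(\min\{m,n\}+1)$-fold advice \cite[Example 17]{Ziegler}. Since $\rank A=\tr(AA^\dagger)$, the exact pseudoinverse requires at least as much. This argument rests on nested convergent sequences along which the solution jumps. It yields nothing once a backward error is tolerated, because a constant output is then correct on a whole neighborhood of any given input. Any remaining obstruction must be global. For a single case, obstructions of this kind are familiar from the approximation of elements of $C^*$-algebras by invertible or Moore-Penrose invertible ones \cite{Rieffel,Thiel}. We are not aware of earlier work that counts the cases.

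Therefore, we ask how many cases have to be distinguished to compute the pseudoinverse of a nearby matrix, and whether the answer depends on the model of digital computation.

\subsection{Problem Statement}

Throughout, $\K\in\{\R,\C\}$, $m,n\ge1$, and $r:=\min\{m,n\}$. We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\sigma_1\ge\dots\ge\sigma_r$ for the singular values. Inputs are normalized to lie in
\[
\B:=\{A\in\K^{m\times n}:\norm{A}\le1\}.
\]
Since $(A^\dagger)^\dagger=A$, every $X\in\K^{n\times m}$ is the pseudoinverse of exactly one matrix. Thus, the backward error of the output $X$ on the input $A$ is
\[
\norm{X^\dagger-A}.
\]
The output $X=0$ has backward error at most one on all of $\B$, so only errors below one are of interest. Besides the pseudoinverse, we treat the other mappings studied in \cite{BFK}, where $b\in\K^m$:
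\begin{enumerate}[label=\Roman*.,itemsep=0pt]
\item $f^\dagger(A)=A^\dagger$,
\item $f^{\norm{\dagger}}(A)=\norm{A^\dagger}_F$,
\item $f_{\text{lsq}}(A,b)=\min_x\norm{Ax-b}$,
\item $f_{\text{lsq-m}}(A,b)=A^\dagger b$,
\item $f_{\text{lsq-n}}(A,b)=\norm{A^\dagger b}$,
\item $\kappa(A)=\norm{A}_F\norm{A^\dagger}_F$.
\end{enumerate}
For each of them we seek the least number of computable functions, or \emph{branches}, such that every input is solved by one of the branches with backward error at most $\eps$.

\subsection{Contributions}

We answer the question in two standard models. In the oracle model, a Turing machine receives approximations of an arbitrary matrix. In the Borel-Turing model, which is the one used in \cite{BFK}, it only has to handle matrices with computable entries. The least numbers of branches are as follows.

\begin{center}
\small
\begin{tabular}{llll}
\hline
Function & Backward error & Oracle model & Borel-Turing model\\
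\hline
I & $0<\eps<1$ & $\min\{m,n\}+1$ & $2$ if real and square, else $1$\\
IV & $0<\eps\le 1/5$ & $2$ if $m\le n$, else $1$ & $2$ if real and square, else $1$\\
II, III, V, VI & $\eps>0$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}

\begin{itemize}
\item Our main result, Theorem \ref{thm:main}, shows that tolerating a backward error below one saves no branch for the pseudoinverse. With $r$ continuous branches on arbitrary subsets of $\B$, the worst-case backward error is no better than that of the output zero. With $r+1$ branches it vanishes. The proof combines the cup product method of Schwarz and Smale \cite{Schwarz,Smale} with a vanishing lemma for families of matrices of locally constant rank. Corollary \ref{cor:main} extends the result to arbitrary prior information about the rank and to a small additional forward error.
\item Theorem \ref{thm:BT} shows that at most two branches are needed on computable inputs. Hence, the gap between the two models grows with the dimension. The construction applies the Orevkov-Baigger counterexample to the computable Brouwer theorem \cite{Orevkov,Baigger} to the pivots of an elimination process.
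\item Theorem \ref{thm:other} settles the functions II.-VI. In particular, the minimum norm least squares solution for one right-hand side never needs more than two branches.
\end{itemize}

These statements concern the number of cases an algorithm has to distinguish. They make no claim about running time or rounding errors.

\subsection{Outline}

Section \ref{sec:comp} fixes the notions of computability and defines the branch numbers. Section \ref{sec:results} states and discusses the results. All proofs are collected in the Appendix.

\section{Digital Computations}\label{sec:comp}

A digital machine accesses a real input through rational approximations, and the same input has many different sequences of approximations. Computing a \emph{function} means that the limit of the output does not depend on which sequence was supplied. It is this requirement that makes the backward problem non-trivial.

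\subsection{Computable Analysis}

We recall what is needed and refer to \cite{AB,Ko,PR,Weihrauch} for details. Complex vectors and matrices are identified with real vectors.

\begin{definition}
A \emph{representation} of $x\in\R^q$ is a sequence $(x_k)$ of rational vectors with $\norm{x_k-x}\le2^{-k}$. A point is \emph{computable} if a Turing machine generates a representation of it. A sequence of points is \emph{computable} if one machine does so for all its members, given the index. We denote the computable reals by $\R_c$. A function $f\colon D\to\R^l$ with $D\subset\R^q$ is
\begin{itemize}[itemsep=0pt]
\item \emph{oracle computable} if a Turing machine, given oracle access to any representation of any $x\in D$, generates a representation of $f(x)$;
\item \emph{Borel-Turing computable} if its restriction to the computable points of $D$ is oracle computable;
\item \emph{Banach-Mazur computable} if it maps computable sequences in $D$ to computable sequences.
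\end{itemize}
For the last two notions, $f$ only needs to be defined at computable points.
\end{definition}

\begin{remark}\label{rm:basic}
Each notion implies the next. Oracle computable functions are continuous. By a theorem of Mazur, so are Banach-Mazur computable functions on $[-1,1]\cap\R_c$; see \cite{AB}. One may also define Borel-Turing computability by handing the machine a program for the representation. That variant lies between the last two notions, and our results hold for it unchanged.

We freely use that the following are oracle computable: arithmetic operations on their domains, norms, singular values, maxima of oracle computable functions over a unit sphere, and $M\mapsto\psi(M)$ for positive semidefinite $M$ and oracle computable $\psi\colon[0,\infty)\to\R$. The last fact follows from the effective Weierstrass theorem.
\end{remark}

\subsection{Backward Error and Branches}

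We regard each of I.-VI. as a function on $\B\times\K^m$ and omit $b$ where it plays no role. Only the matrix is perturbed, and the perturbed matrix may lie outside $\B$.

\begin{definition}
Let $h$ be one of I.-VI. and $\eps\ge0$.
\begin{itemize}[itemsep=0pt]
\item An \emph{$\eps$-backward value} of $h$ at $(A,b)$ is any $h(\tilde A,b)$ with $\tilde A\in\K^{m\times n}$ and $\norm{\tilde A-A}\le\eps$.
\item An \emph{$\eps$-branch} of $h$ is a function, defined on an arbitrary set of inputs, that assigns to each of these inputs an $\eps$-backward value.
\item $\bor(h,\eps)$ is the least number of oracle computable $\eps$-branches whose domains cover all inputs.
\item $\bbt(h,\eps)$ is the least number of Borel-Turing computable $\eps$-branches whose domains cover all computable inputs.
\end{itemize}
\end{definition}

As in \cite{Ziegler}, nothing is assumed about the domains, so the index of a suitable branch may be viewed as advice supplied with the input.

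\section{Main Results}\label{sec:results}

We begin with the pseudoinverse on arbitrary inputs, then restrict to computable inputs, and finally turn to the functions II.-VI.

\subsection{Unavoidable Branching for the Pseudoinverse}

On the matrices of a fixed rank, the pseudoinverse is given by a rational formula, so $r+1$ branches suffice. A backward error offers much additional freedom. A branch may discard small singular values, enlarge them, or rotate the associated singular vectors, and it may choose differently in different parts of its domain. Can this freedom be used to save a branch? The next theorem shows that it cannot.

\begin{theorem}\label{thm:main}
Let $\B=D_1\cup\dots\cup D_k$ with arbitrary sets $D_i$, and let $\hat f_i\colon D_i\to\K^{n\times m}$ be continuous. If $k\le r$, then there exist $i$ and $A\in D_i$ such that
\[
\norm{\hat f_i(A)^\dagger-A}\ge1 .
\]
Moreover, $\bor(f^\dagger,\eps)=r+1$ for all $0\le\eps<1$.
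\end{theorem}

\begin{remark}
For $\eps>0$, there is a very simple family of $r+1$ branches. Let $J\in\K^{m\times n}$ have ones on the main diagonal and zeros elsewhere. The leading $r\times r$ minor of $A+tJ$ is a monic polynomial of degree $r$ in $t$. Hence, it is non-zero for one of the values $t=j\eps/r$, $j=0,\dots,r$, and then $(A+tJ)^\dagger$ is given by the full rank formula. For rational $\eps$, a Turing machine finds such a $j$ by a parallel search, without advice. However, the index found depends on the representation of $A$, so the search does not compute a function of $A$.

The theorem also applies to exact real arithmetic. In a computation tree with continuous operations and binary tests, every leaf defines a continuous function on the inputs that reach it. For $0<\eps<1$, a tree with backward error $\eps$ on $\B$ thus has at least $r+1$ leaves and at least $r$ tests. Trying the above shifts in turn attains this bound. The topological complexity of the problem in the sense of \cite{Smale} is therefore exactly $r$.
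\end{remark}

Does it help to know something about the rank in advance, or to allow the output to be slightly inexact?

\begin{corollary}\label{cor:main}
Let $0\le\eps<1$.
\begin{enumerate}[label=(\roman*)]
\item For every non-empty $\mathcal R\subset\{0,\dots,r\}$, the least number of continuous (or oracle computable) $\eps$-branches of $f^\dagger$ covering $\{A\in\B:\rank A\in\mathcal R\}$ is $|\mathcal R|$.
\item Let $\delta\ge0$ satisfy $\eps+20\delta<1$. Then $r+1$ continuous functions are still needed to cover $\B$ if their values only have to lie within distance $\delta$ of an $\eps$-backward value of $f^\dagger$.
\end{enumerate}
\end{corollary}

Thus, splitting the inputs by their rank is optimal under every promise on the rank.

\subsection{Backward Approximability on Computable Inputs}

The forward error result in \cite{BFK} is witnessed by rational matrices. In contrast, the bad input in Theorem \ref{thm:main} is obtained by a topological existence argument. Must it be computable if the branches are? This is not the case, with one exception, which occurs when the rank deficient matrices separate the input space.

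\begin{theorem}\label{thm:BT}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\K=\C$ or $m\ne n$, and let $0<\gamma<\eps$ be rational. There exists a Borel-Turing computable function $\hat f$ such that, for every computable $A\in\K^{m\times n}$, the matrix $\hat f(A)$ has full rank and
\[
\norm{\hat f(A)^\dagger-A}\le\eps,\qquad \norm{\hat f(A)}\le\gamma^{-1},\qquad \hat f(A)=A^\dagger\ \text{ if }\sigma_r(A)\ge\gamma .
\]
In particular, $\bbt(f^\dagger,\eps)=1$ for all $\eps>0$.
\item Suppose that $\K=\R$ and $m=n$. For every Banach-Mazur computable function $\hat f\colon\B\to\R^{n\times n}$, there exists a computable $A\in\B$ with $\norm{\hat f(A)^\dagger-A}\ge1$. Moreover, $\bbt(f^\dagger,\eps)=2$ for all $0<\eps<1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For complex matrices with $m,n\ge2$, Borel-Turing computable functions therefore achieve arbitrarily small backward error, although none achieves a finite forward error \cite[Theorem 6]{BFK}. Theorem \ref{thm:main} identifies the price. For $\eps<1$, the function in (i) is not uniformly continuous on the computable points of $\B$. Otherwise it would extend continuously to $\B$. Since $\sigma_r(\hat f(A))\ge1/2$, the error bound would pass to the extension, which is impossible. Hence, there is an output accuracy for which the machine requests arbitrarily precise input approximations as $A$ ranges over the computable points of $\B$.
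\end{remark}

\subsection{Least Squares Problems and the Condition Number}

The functions II.-VI. reveal only part of the pseudoinverse. The perturbed matrix that justifies an output may then jump while the output stays continuous. This removes almost all of the branching.

\begin{theorem}\label{thm:other}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $h\in\{f^{\norm{\dagger}},f_{\textup{lsq}},f_{\textup{lsq-n}},\kappa\}$ and all $\eps>0$, we have $\bor(h,\eps)=\bbt(h,\eps)=1$.
\item For $0<\eps\le1/5$, we have
\[
\bor(f_{\textup{lsq-m}},\eps)=\begin{cases}2&\text{if }m\le n,\\1&\text{otherwise,}\end{cases}
\qquad
\bbt(f_{\textup{lsq-m}},\eps)=\begin{cases}2&\text{if }\K=\R\text{ and }m=n,\\1&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $m>n$, the single branch in (ii) is the Tikhonov solution $(A^HA+\eta^2I)^{-1}A^Hb$ with rational $0<\eta\le\eps/5$. For each $b$, it is the exact minimum norm least squares solution for some nearby matrix. By Theorem \ref{thm:main}, this matrix cannot in general be chosen independently of $b$. We have not optimized the constant $1/5$.
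\end{remark}

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}

We attach a cohomology class to each column of the input matrix. The product of these classes is non-zero, but the $i$-th class vanishes on the domain of the $i$-th branch. Two lemmas prepare this argument. The first one replaces arbitrary domains by open ones.

\begin{lemma}\label{lm:open}
Let $D\subset\K^{m\times n}$, and let $G\colon D\to\K^{m\times n}$ be continuous, have locally constant rank, and satisfy $\norm{G(A)-A}<1$ for all $A\in D$. Then there exist an open set $\Omega\supset D$ and a map $G'\colon\Omega\to\K^{m\times n}$ with the same three properties.
\end{lemma}

\begin{proof}
For $0\le p\le r$, let $O_p$ be the open set of matrices with $\sigma_p>\sigma_{p+1}$, where $\sigma_0:=\infty$ and $\sigma_{r+1}:=0$. Truncating the SVD after $p$ terms defines a continuous map $T_p$ on $O_p$. Its values have rank $p$, and it fixes every matrix of rank $p$.

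For $B\in D$, put $p(B):=\rank G(B)$. Choose an open ball $C_B\subset O_{p(B)}$ around $G(B)$ and $\delta_B>0$ such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\norm{T_{p(B)}(Z)-A}<1$ whenever $Z\in C_B$ and $\norm{A-B}<\delta_B$;
\item $p(B')=p(B)$ and $G(B')\in C_B$ whenever $B'\in D$ and $\norm{B'-B}<2\delta_B$.
\end{enumerate}
Let $\Omega$ be the union of the balls $\{A:\norm{A-B}<\delta_B\}$, and let $(\chi_B)_{B\in D}$ be a locally finite partition of unity subordinate to them. If two of the balls meet, then (b), applied to the larger one, shows that their centers have the same value of $p$. Thus, $p$ extends to a locally constant function on $\Omega$.

Set $Z(A):=\sum_B\chi_B(A)G(B)$. For fixed $A\in\Omega$, let $B^*$ have the largest radius among the finitely many $B$ with $\chi_B(A)>0$. By (b), all these $B$ satisfy $G(B)\in C_{B^*}$, so $Z(A)\in C_{B^*}$ by convexity. Hence, $G'(A):=T_{p(A)}(Z(A))$ is well defined, continuous, and of rank $p(A)$. The error bound follows from (a).
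\end{proof}

We use singular cohomology with coefficients in $\mathbb Z/2$ \cite[Chapter 3]{Hatcher} and the following facts about a real vector bundle $\xi$ of rank $q$ over a paracompact space \cite[\S\S4, 8--10]{MS}.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item There is a unique class $\theta_\xi\in H^q(\xi,\xi\setminus0)$, the Thom class, that restricts to the generator on every fiber. By uniqueness, the Thom class of a direct sum is the cup product of the pullbacks of the Thom classes of the summands.
\item The pullback of $\theta_\xi$ to the base by the zero section is the Stiefel-Whitney class $w_q(\xi)$.
\item The total Stiefel-Whitney class satisfies $w(\xi\oplus\xi')=w(\xi)w(\xi')$ and equals $1$ for trivial bundles. We have $w_j(\xi)=0$ for $j>q$, and also for $j=q$ if $\xi$ has a nowhere vanishing section.
\end{enumerate}
Let $d:=\dim_\R\K$, and let $\theta$ be the generator of $H^{dm}(\K^m,\K^m\setminus\{0\})$. The next lemma is the key step.

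\begin{lemma}\label{lm:vanish}
Let $m\ge n$, let $U$ be an open subset of a Euclidean space, and let $g\colon U\to\K^{m\times n}$ be continuous with locally constant rank. For $v\in\K^n\setminus\{0\}$, put $s(u):=g(u)v$ and $S:=s^{-1}(0)$. Then
\[
s^*\theta=0\quad\text{in }H^{dm}(U,U\setminus S).
\]
\end{lemma}

\begin{proof}
The sets on which the rank is constant form a finite partition of $U$ into open sets. We may therefore assume that $g$ has constant rank $p$. Then $N:=\ker g$ and $V:=\ran g$ are subbundles of the trivial bundles with fibers $\K^n$ and $\K^m$. We regard them as real bundles.

The orthogonal projection of $v$ onto $N$ is a section of $N$, which equals $v\neq0$ at every point of $S$. Let $U'$ be the open set where this section does not vanish. By excision, restriction is an isomorphism $H^*(U,U\setminus S)\to H^*(U',U'\setminus S)$. Hence, we may also assume that $U=U'\ne\emptyset$, so that $N$ has a nowhere vanishing section.

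The map $g$ is a bundle isomorphism $N^\perp\to V$. By (F3), $w(N)w(V)=1=w(V)w(V^\perp)$, and therefore $w(V^\perp)=w(N)$. The bundle $V^\perp$ has rank $d(m-p)$. The bundle $N$ has rank $d(n-p)\le d(m-p)$ and a nowhere vanishing section. Thus,
\begin{equation}\label{eq:top}
w_{d(m-p)}(V^\perp)=w_{d(m-p)}(N)=0 .
\end{equation}
The Thom class of $U\times\K^m=V\oplus V^\perp$ is the pullback of $\theta$. Since $s$ takes its values in $V$, it is the section $(s,0)$ of this sum. Pulling back the product formula in (F1) and using (F2) gives
\[
s^*\theta=s^*\theta_V\smile w_{d(m-p)}(V^\perp),\qquad\text{where } s^*\theta_V\in H^{dp}(U,U\setminus S).
\]
This vanishes by \eqref{eq:top}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By passing to conjugate transposes, we may assume $m\ge n=r$. By adding empty domains, we may assume $k=n$. Suppose that $G_i(A):=\hat f_i(A)^\dagger$ satisfies $\norm{G_i(A)-A}<1$ for all $i$ and all $A\in D_i$.

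\emph{Step 1: Open domains and a uniform error.} Since $\norm{G_i(A)}<2$, every singular value of $\hat f_i(A)$ is zero or larger than $1/2$. By continuity, $\hat f_i$ has locally constant rank. The pseudoinverse is continuous on the matrices of a fixed rank (see \eqref{eq:decell} below), so $G_i$ is continuous with locally constant rank as well. Lemma \ref{lm:open} yields open sets $\Omega_i\supset D_i$ and maps $G_i'$. The open sets
\[
\bigcup_i\{A\in\Omega_i:\norm{G_i'(A)-A}<c\},\qquad 0<c<1,
\]
increase with $c$ and cover the compact set $\B$, so one of them contains $\B$. After shrinking the $\Omega_i$, we may thus assume that they cover $\B$ and that $\norm{G_i'(A)-A}<c$ on $\Omega_i$ for a fixed $c<1$.

\emph{Step 2: Separating the columns.} For $A\in\X:=\K^{m\times n}$, put $R(A):=(I+A^HA)^{1/2}$ and $\Phi(A):=AR(A)^{-1}\in\B$. The open sets $U_i:=\Phi^{-1}(\Omega_i)$ cover $\X$. On $U_i$, the map
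\[
g_i(A):=G_i'(\Phi(A))\,R(A)
\]
is continuous and has locally constant rank. Let $e_i$ be the $i$-th unit vector and $s_i(A):=g_i(A)e_i$. From $g_i(A)-A=(G_i'(\Phi(A))-\Phi(A))R(A)$ we obtain
\[
\norm{s_i(A)-Ae_i}\le c\,\norm{R(A)e_i}=c\sqrt{1+\norm{Ae_i}^2}.
\]
With $L:=c/\sqrt{1-c^2}$ and $Y_i:=\{A\in\X:\norm{Ae_i}>L\}$, this gives
\begin{equation}\label{eq:col}
\norm{s_i(A)-Ae_i}<\norm{Ae_i}\quad\text{for all }A\in U_i\cap Y_i .
\end{equation}

\emph{Step 3: The column classes.} Let $\tau_i\in H^{dm}(\X,Y_i)$ be the pullback of $\theta$ under $A\mapsto Ae_i$. The pair $(\X,Y_1\cup\dots\cup Y_n)$ is the product of $n$ copies of $(\K^m,\{y:\norm{y}>L\})$, and $\theta$ restricts to the generator of the cohomology of the latter pair. By the K\"unneth formula,
\begin{equation}\label{eq:prod}
\tau_1\smile\dots\smile\tau_n\ne0\quad\text{in }H^{dmn}(\X,Y_1\cup\dots\cup Y_n).
\end{equation}

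\emph{Step 4: Each branch annihilates one class.} By \eqref{eq:col}, the straight line homotopy between $A\mapsto Ae_i$ and $s_i$ is a homotopy of maps of pairs $(U_i,U_i\cap Y_i)\to(\K^m,\K^m\setminus\{0\})$. Hence, $\tau_i$ restricts to $s_i^*\theta$ on $(U_i,U_i\cap Y_i)$. This class is zero by Lemma \ref{lm:vanish}, because $U_i\cap Y_i\subset U_i\setminus s_i^{-1}(0)$. By excision, $\tau_i$ also restricts to zero on $(U_i\cup Y_i,Y_i)$. The exact sequence
\[
H^{dm}(\X,U_i\cup Y_i)\to H^{dm}(\X,Y_i)\to H^{dm}(U_i\cup Y_i,Y_i)
\]
shows that $\tau_i$ is the image of some $\tau_i'\in H^{dm}(\X,U_i\cup Y_i)$. All sets involved are open, so the relative cup product is defined, and
\[
\tau_1'\smile\dots\smile\tau_n'\in H^{dmn}\Big(\X,\bigcup_i(U_i\cup Y_i)\Big)=H^{dmn}(\X,\X)=0 .
\]
This product maps to $\tau_1\smile\dots\smile\tau_n$, which contradicts \eqref{eq:prod}. The first claim follows. Since oracle computable functions are continuous, $\bor(f^\dagger,\eps)\ge r+1$ for $\eps<1$.

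\emph{Step 5: The upper bound.} This part is classical \cite{Decell}. Let $\rank A=p$ and $\det(tI-A^HA)=\sum_j\alpha_jt^j$. Then $\alpha_{n-p}$ is the lowest non-zero coefficient, and every non-zero eigenvalue $\lambda$ of $A^HA$ satisfies $\sum_{j\ge n-p}\alpha_j\lambda^{j-n+p}=0$. Solving for $\lambda^{-1}$ yields
\begin{equation}\label{eq:decell}
A^\dagger=-\alpha_{n-p}^{-1}\sum_{j=n-p+1}^n\alpha_j(A^HA)^{j-n+p-1}A^H .
\end{equation}
This is a rational expression whose denominator does not vanish on the matrices of rank $p$. It is therefore oracle computable on this set, whatever the ranks of the rational approximations are. The values $p=0,\dots,r$ give $r+1$ exact branches.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:main}}

\begin{proof}
(i) By \eqref{eq:decell}, $|\mathcal R|$ branches suffice. If fewer were enough, then adding one exact branch for each rank outside $\mathcal R$ would cover $\B$ with at most $r$ branches. This contradicts Theorem \ref{thm:main}.

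(ii) Let $\norm{X-\tilde A^\dagger}\le\delta<1/20$, where $A\in\B$ and $\norm{\tilde A-A}\le\eps$. Put $p:=\rank\tilde A$. Since $\norm{\tilde A}<2$, the first $p$ singular values of $X$ exceed $2/5$, and the others are at most $\delta$. Let $X'$ arise from $X$ by deleting the singular values below $1/4$. Because of the gap, $X'$ depends continuously on $X$. Moreover, $\rank X'=p$, $\norm{X'-\tilde A^\dagger}\le2\delta$, and $\norm{X'^\dagger}\le5/2$.

Wedin \cite{Wedin} proved that $\norm{P^\dagger-Q^\dagger}\le\frac{1+\sqrt5}{2}\norm{P^\dagger}\norm{Q^\dagger}\norm{P-Q}$ for matrices $P,Q$ of equal rank. Hence,
\[
\norm{X'^\dagger-A}\le\eps+2\cdot\tfrac52\cdot2\cdot2\delta=\eps+20\delta<1 .
\]
Thus, Theorem \ref{thm:main} applies to the given functions composed with $X\mapsto X'$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:BT}}

We use the following theorem of Baigger \cite{Baigger}, which builds on Orevkov \cite{Orevkov}; see also \cite{BLMP,Potgieter}: \emph{there exists an oracle computable map $F\colon[0,1]^2\to[0,1]^2$ without a computable fixed point.} It allows us to move any computable planar pivot away from zero. Correcting pivots one at a time is a known device, both for passing stable rank one to matrix algebras \cite{Rieffel} and in static pivoting \cite{LD}.

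For an injective $M\in\R^{j\times(j-1)}$, let $\nu(M)$ be the unit vector such that $\det[M,y]=c\,\nu(M)^Ty$ for all $y$ and some $c>0$. It is orthogonal to $\ran M$, and it is oracle computable from the minors of $M$. For $j=1$, it equals $1$.

\begin{lemma}\label{lm:pivot}
Let $m\ge n$ if $\K=\C$, and $m>n$ if $\K=\R$. There exists a Borel-Turing computable map $E$ on $\K^{m\times n}$ such that $\norm{E(A)}\le1$ and $A+E(A)$ is injective for every computable $A$.
\end{lemma}

\begin{proof}
Rescale $F$ to a self-map of $Q:=[-\frac1{2n},\frac1{2n}]^2$, let $\pi\colon\R^2\to Q$ be the nearest point projection, and put $\phi:=-F\circ\pi$. Then $\norm{\phi(z)}\le1/n$. If $z+\phi(z)=0$, then $z$ lies in $Q$ and is a fixed point of $F$. Therefore,
\begin{equation}\label{eq:phi}
z+\phi(z)\ne0\quad\text{for every computable }z\in\R^2 .
\end{equation}
We modify the columns $j=1,\dots,n$ in turn. Step $j$ makes the leading block of size $j\times j$ (for $\K=\C$) or $(j+1)\times j$ (for $\K=\R$) injective. Before this step, write the block as
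\[
\begin{pmatrix}M&a\\w^T&\alpha\end{pmatrix},
\]
where $M$ is the injective block of the previous step. For $j=1$, the matrix $M$ has no columns, and the products involving $w$ below are zero.

If $\K=\C$, the block is injective exactly if $z:=\alpha-w^TM^{-1}a\in\C=\R^2$ is non-zero. We add $\phi(z)$ to $\alpha$.

If $\K=\R$, the block is injective exactly if
\[
z:=\big(\nu(M)^Ta,\ \alpha-w^TM^\dagger a\big)\in\R^2
\]
is non-zero. We add $\phi_1(z)\nu(M)$ to $a$ and $\phi_2(z)$ to $\alpha$. Note that $M^\dagger\nu(M)=0$.

In both cases, $z$ is replaced by $z+\phi(z)$. All operations are oracle computable, so $z$ is computable whenever $A$ is, and \eqref{eq:phi} shows that the new block is injective. Each column changes by at most $1/n$ in norm, so the total change $E(A)$ has norm at most one.
\end{proof}

The negative part relies on the standard bisection argument.

\begin{lemma}\label{lm:ivt}
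If a Banach-Mazur computable function $\varphi\colon[-1,1]\cap\R_c\to\R$ omits a rational value $c$, then $\varphi-c$ has constant sign.
\end{lemma}

\begin{proof}
Suppose that the signs at the computable points $u$ and $v$ differ. The points $u+q(v-u)$ with dyadic $q\in[0,1]$ form a computable sequence, and hence so do their values. None of the values equals $c$, so the sign of $\varphi-c$ at these points is decidable. Bisection then produces a computable point that is a limit of points of either sign. By continuity (Remark \ref{rm:basic}), $\varphi$ equals $c$ there, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BT}]
(i) By passing to conjugate transposes, we may assume $m\ge n$. Put $\delta:=\min\{\gamma,\eps-\gamma\}$ and $t:=\max\{0,\delta-\sigma_n(A)\}$. Define $B:=A+tE(A/t)$ if $t>0$, and $B:=A$ if $t=0$. The map $A\mapsto B$ is Borel-Turing computable. Indeed, for a given $k$ we can verify one of the conditions $t>0$ and $t<2^{-k}$. In the first case we evaluate the formula, and in the second case $A$ is within $2^{-k}$ of $B$.

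For computable $A$, the matrix $B$ is injective and $\norm{B-A}\le\delta$. Set
\[
\hat f(A):=\psi(B^HB)(B^HB)^{-1}B^H,\qquad\psi(s):=\min\{1,\sqrt s/\gamma\}.
\]
Then $\hat f$ is Borel-Turing computable. We have $\hat f(A)=\tilde A^\dagger$, where $\tilde A$ arises from $B$ by replacing every singular value $\sigma$ with $\max\{\sigma,\gamma\}$. Hence, $\hat f(A)$ has full rank, $\norm{\hat f(A)}\le\gamma^{-1}$, and $\norm{\tilde A-A}\le\gamma+\delta\le\eps$. If $\sigma_n(A)\ge\gamma$, then $\tilde A=B=A$.

(ii) Suppose that $\norm{\hat f(A)^\dagger-A}<1$ for all computable $A\in\B$. Let $A_t:=\diag(1,\dots,1,t)$ and $\varphi(t):=\det\hat f(A_t)$. The non-zero singular values of $\hat f(A_t)$ exceed $1/2$, so either $\varphi(t)=0$ or $|\varphi(t)|>2^{-n}$. For $t=\pm1$, the matrix $A_t$ is orthogonal, so the segment from $A_t$ to $\hat f(A_t)^\dagger$ consists of invertible matrices. Hence, $\varphi(-1)<0$ and $\varphi(1)>2^{-n}$. This contradicts Lemma \ref{lm:ivt} with $c=2^{-n}$.

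It remains to give two branches, where we may assume $\eps$ to be rational. Write $A=[A',a]$ with $A'\in\R^{n\times(n-1)}$. By Lemma \ref{lm:pivot}, the matrix $M:=A'+\frac\eps2E(2A'/\eps)$ is injective; for $n=1$, it has no columns. The matrices
\[
\tilde A_\pm:=\big[M,\ a\pm\tfrac\eps2\nu(M)\big]
\]
are within $\eps$ of $A$, and $\tilde A_\pm$ is invertible whenever $\pm\nu(M)^Ta\ge0$. These two conditions cover all computable inputs, and $A\mapsto\tilde A_\pm^{-1}$ are the required branches.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:other}}

For the upper bounds, we may decrease $\eps$ and assume that it is rational. We also use that $\bbt\le\bor$. We treat the minimum norm solution first and the scalar functions afterwards.

\subsubsection*{Branches for the Minimum Norm Solution}

We denote by $P_W$ the orthogonal projection onto a subspace $W$. The next lemma starts from the classical rank one backward perturbations of Rigal and Gaches and of Stewart; see \cite[Chapters 7 and 20]{Higham}. Additional work is needed to make $x$ the solution of \emph{minimum norm}.

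\begin{lemma}\label{lm:lsq}
Let $b\ne0$, $x\in\K^n$, $\rho:=b-Ax$, and $\eta>0$. Then $x=\tilde A^\dagger b$ for some $\tilde A$ with $\norm{\tilde A-A}\le5\eta$, provided that one of the following conditions holds:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\norm{\rho}\le\eta\norm{x}$ and $x\in\ran A^H$.
\item $\norm{A^H\rho}<\eta\norm{\rho}$, and $x$ lies in a subspace $W$ with $\dim W<m$ and $\norm{A(I-P_W)}\le3\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), we have $x\ne0$. Put $W:=\ran A^H$ and $A':=A+\rho x^H/\norm{x}^2$, so that $A'x=b$. In case (b), let $P$ be the orthogonal projection onto the line through $\rho$, and put $A':=(I-P)AP_W$. Then $A-A'=PA+(I-P)A(I-P_W)$ with $\norm{PA}<\eta$, and $b-A'x=\rho+PAx$ is a multiple of $\rho$.

Let $y:=A'x$ and $Z:=(b-y)^\perp$. In both cases, $\norm{A'-A}\le4\eta$ and
\begin{equation}\label{eq:WZ}
x\in W,\qquad A'|_{W^\perp}=0,\qquad \ran A'\subset Z,\qquad \dim W\le\dim Z .
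\end{equation}
It suffices to find $\tilde A$ arbitrarily close to $A'$ with $\tilde A^\dagger b=x$.

Suppose first that $x=0$ or $y\ne0$. The linear maps $W\to Z$ that send $x$ to $y$ form an affine space containing $A'|_W$. By the dimension bound, this space contains an injective map. The non-injective maps thus form a proper algebraic subset of it, so the injective ones are dense. Choose one close to $A'|_W$, and extend it by zero on $W^\perp$ to a matrix $\tilde A$. Then $\tilde A^H(b-\tilde Ax)=0$ and $x\in W=(\ker\tilde A)^\perp$, i.e., $x=\tilde A^\dagger b$.

Now let $x\ne0$ and $y=0$. This only occurs in case (b), with $m\ge2$ and $Z=b^\perp$. Fix a unit vector $u\perp b$. For $t>0$, let $y_t$ be the orthogonal projection of $b$ onto the line through $u+tb$, and put $Z_t:=(b-y_t)^\perp$. Then $0\ne y_t\in Z_t$, and $y_t\to0$ as $t\to0$. The matrices
\[
A_t':=P_{Z_t}A'+y_tx^H/\norm{x}^2
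\]
converge to $A'$, map $x$ to $y_t$, and satisfy \eqref{eq:WZ} with $Z_t$ in place of $Z$. The previous paragraph applies to them.
\end{proof}

Let $\eta:=\eps/5$, $x:=(A^HA+\eta^2I)^{-1}A^Hb$, and $\rho:=b-Ax$. Then $x$ is oracle computable and $A^H\rho=\eta^2x$, so $x\in\ran A^H$. Let $D_1$ be the set of inputs with $\norm{\rho}\le\eta\norm{x}$. On $D_1$, the vector $x$ is an $\eps$-backward value: this is trivial for $b=0$ and follows from Lemma \ref{lm:lsq}(a) otherwise. On the complement $D_2$, we have $b\neq0$ and
\begin{equation}\label{eq:D2}
\norm{A^H\rho}=\eta^2\norm{x}<\eta\norm{\rho}.
\end{equation}
If $m>n$, Lemma \ref{lm:lsq}(b) applies with $W=\K^n$. Thus, $x$ is a single branch on all inputs.

If $m\le n$, we construct a second branch on $D_2$. There, \eqref{eq:D2} implies $\sigma_m<\eta$. Put
\[
t:=\min\{1,\max\{0,\sigma_{m-1}/\eta-2\}\},
\]
with $t:=1$ for $m=1$. Let $\chi$ equal one on $[0,\eta^2]$, equal zero on $[4\eta^2,\infty)$, and interpolate linearly in between. The vector $x':=x-t\,\chi(A^HA)x$ is oracle computable.

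To verify that $x'$ is a backward value, write $A=\sum_{j=1}^m\sigma_ju_jv_j^H$ and $b=\sum_jb_ju_j$. Then
\[
x=\sum_j\frac{\sigma_jb_j}{\sigma_j^2+\eta^2}\,v_j,\qquad \rho=\sum_j\rho_ju_j\quad\text{with }\rho_j=\frac{\eta^2b_j}{\sigma_j^2+\eta^2}.
\]
If $t>0$, all singular values except $\sigma_m$ exceed $2\eta$. Hence, passing from $x$ to $x'$ multiplies the $v_m$-coordinate by $1-t$ and leaves the others unchanged. In the residual, it multiplies $\rho_m$ by $1+t\sigma_m^2/\eta^2\ge1$. Inequality \eqref{eq:D2} says that $\sum_j(\sigma_j^2-\eta^2)|\rho_j|^2<0$. Since $\sigma_m<\eta$, the residual $\rho':=b-Ax'$ still satisfies $\norm{A^H\rho'}<\eta\norm{\rho'}$.

If $t=1$, take $W:=\spn\{v_1,\dots,v_{m-1}\}$, for which $\norm{A(I-P_W)}=\sigma_m<\eta$. If $t<1$, take $W:=\spn\{v_1,\dots,v_{m-2},x'\}$, for which $\norm{A(I-P_W)}\le\sigma_{m-1}<3\eta$. In both cases, Lemma \ref{lm:lsq}(b) applies to $x'$. Thus, two branches suffice.

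On computable inputs, $\hat f(A)b$ with $\hat f$ from Theorem \ref{thm:BT}(i) is a single branch, unless $\K=\R$ and $m=n$. This proves all upper bounds in (ii).

\subsubsection*{Necessity of a Second Branch}

Let $m\le n$, and suppose that one continuous $\frac15$-branch of $f_{\text{lsq-m}}$ covers all inputs. For $a\in\K^{n-m+1}$ with $\norm{a}\le1$, consider
\[
A_a:=\begin{pmatrix}I_{m-1}&0\\0&a^H\end{pmatrix}\in\B,\qquad b:=e_m .
\]
Denote the output by $x(a)=\tilde A^\dagger b$, where $\norm{\tilde A-A_a}\le1/5$. The singular values of $A_a$ are $1,\dots,1,\norm{a}$. Hence, the first $m-1$ singular values of $\tilde A$ are at least $4/5$, and there are two possibilities.
\begin{itemize}
\item If $\rank\tilde A=m$, then $\tilde Ax(a)=b$, so $\norm{x(a)}\ge5/6$.
\item If $\rank\tilde A=m-1$, then $\norm{a}\le1/5$ and $\norm{\tilde A^Hb}\le2/5$. Therefore,
\[
\norm{x(a)}=\norm{(\tilde A^H\tilde A)^\dagger\tilde A^Hb}\le(5/4)^2\cdot(2/5)=5/8 .
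\]
\end{itemize}
Thus, $\norm{x(a)}$ omits the value $3/4$. The first possibility holds for $\norm{a}=1$, so by connectedness it holds for all $a$.

Split $x(a)=(x_1(a),x_2(a))\in\K^{m-1}\times\K^{n-m+1}$. From $\tilde Ax(a)=b$ we obtain
\[
\norm{(x_1(a),\,a^Hx_2(a)-1)}=\norm{A_ax(a)-b}\le\norm{x(a)}/5 .
\]
Since $x(a)\ne0$, this forces $x_2(a)\ne0$. For $\norm{a}=1$, we have $\norm{x(a)}\le5/4$ and hence $\operatorname{Re}a^Hx_2(a)\ge3/4$. Consequently, $a\mapsto-x_2(a)/\norm{x_2(a)}$ is a continuous self-map of the unit ball without a fixed point. This contradicts Brouwer's theorem.

For $\K=\R$ and $m=n$, the same estimates apply to a Banach-Mazur computable branch at the computable points $a\in[-1,1]$. Lemma \ref{lm:ivt} with $c=3/4$ replaces connectedness. Then $x_2$ has no zero although $x_2(-1)<0<x_2(1)$, which contradicts Lemma \ref{lm:ivt} with $c=0$. This completes the proof of (ii).

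\subsubsection*{Scalar Functions}

Let $\tilde A$ arise from any SVD of $A$ by replacing $\sigma_j$ with $\max\{\sigma_j,\eps\}$ for $j=1,\dots,r$. Then $\norm{\tilde A-A}\le\eps$. The values $f^{\norm{\dagger}}(\tilde A)$ and $\kappa(\tilde A)$ are oracle computable functions of the singular values of $A$, which settles these two cases. If $m\le n$, then $\tilde A$ is surjective, so
\[
f_{\text{lsq}}(\tilde A,b)=0\quad\text{and}\quad f_{\text{lsq-n}}(\tilde A,b)=\norm{\omega(AA^H)b}\quad\text{with }\omega(s):=1/\max\{\sqrt s,\eps\}.
\]
Both are oracle computable in $(A,b)$. If $m>n$, the norm of the Tikhonov solution above is a single branch of $f_{\text{lsq-n}}$.

It remains to treat $f_{\text{lsq}}$ for $m>n$. Define
\[
\mu(A,b):=\max\{|u^Hb|:\norm{u}=1,\ \norm{A^Hu}\le\eps\}.
\]
The feasible set is non-empty since $\ker A^H\ne\{0\}$. Every $\tilde A$ within $\eps$ of $A$ satisfies
\[
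f_{\text{lsq}}(\tilde A,b)=\max\{|u^Hb|:\norm{u}=1,\ \tilde A^Hu=0\}\le\mu(A,b).
\]
For a maximizer $u$ in the definition of $\mu$, the matrix $\tilde A:=A-uu^HA$ is within $\eps$ of $A$ and gives equality. Hence, $\mu(A,b)$ is an $\eps$-backward value.

To compute it, note that the unit vectors with $\norm{A^Hu}<\eps$ are dense in the feasible set. Indeed, given a feasible $u$, choose a unit vector $u_0\in\ker A^H$ with $\operatorname{Re}u^Hu_0\ge0$. Then $\norm{u+tu_0}>1$ for $t>0$, so the normalization of $u+tu_0$ satisfies the strict inequality. For rational $q$, the oracle computable number
\[
\max_{\norm{u}=1}\min\{|u^Hb|-q,\ \eps-\norm{A^Hu}\}
\]
is therefore positive exactly if $\mu(A,b)>q$. By compactness, it is negative exactly if $\mu(A,b)<q$. Thus, a machine can enumerate all strict rational lower and upper bounds of $\mu(A,b)$, and $\mu$ is oracle computable. This proves (i). \qed

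\end{document}
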